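# How Far Can Completeness Be Relaxed in the Sequential DINA Model? Sharp Trade-offs Between Test Length and Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Xu (2024) showed that the Sequential DINA model with $K$ attributes is identifiable only if the first categories of the items form a complete $\mathbf Q$-matrix, which takes $J\ge K$ items. They also showed that completeness is no longer necessary when all guessing probabilities are positive. We determine how much test length this relaxation can save, and at what cost in sample size. Assume that $J\ge3$, the $\mathbf Q$-matrix is known, guessing probabilities lie in $[g,1/4]$, slipping probabilities are at most $1/2$, and class proportions are at least $2^{-K-1}$. For an integer $m\ge0$, the largest $K$ for which some $J$-item test estimates the class proportions at rate $g^{-m}N^{-1/2}$ from $N$ subjects is
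$$J+\log_2\binom{J+m}{m}+O(\min\{J,m\}).$$
It equals $J$ for $m=0$ and $J+\lfloor\log_2(J+1)\rfloor$ for $m=1$. For $K\ge13J$, the best $J$-item test needs $(1/g)^{\Theta(J2^{K/J})}$ subjects to reach $\ell_1$ risk $1/5$. The impossibility results allow arbitrarily many categories and known item parameters. The matching designs work with all item parameters unknown.

*Keywords:* cognitive diagnosis models, Sequential DINA model, identifiability, minimax risk, $\mathbf Q$-matrix.

## 1 Introduction

Cognitive diagnosis models describe test responses through a profile of binary latent attributes. In the DINA model (Junker and Sijtsma, 2001), a subject who lacks any attribute required by an item can succeed only by guessing. The Sequential DINA model (Ma and de la Torre, 2016) applies this rule to each step of a multi-step item and records how many steps precede the first failure. One item can then involve many attributes separately, so one may hope to measure many attributes with few items.

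Identifiability limits this hope. For binary DINA models, Xu and Zhang (2016) and Gu and Xu (2019) obtained sufficient and necessary conditions. These include completeness: every attribute has an item that requires it alone. Generic and partial identifiability were studied by Gu and Xu (2020) and Gu (2023). Lin and Xu (2026) recently removed completeness from the identification of a binary $\mathbf Q$-matrix, with class proportions identified up to grouping.

The closest work to ours is Lin and Xu (2024). They proved that the first categories of a Sequential DINA test must be complete, using a counterexample with zero guessing. Their Example 7 is incomplete and yet identifiable when guessing is positive, and they asked how far their necessary conditions can be relaxed once such exceptional parameters are excluded.

This paper answers a quantitative form of that question. An incomplete test learns about some profiles only from subjects who guess their way past a step, so its accuracy deteriorates as guessing becomes rare. We measure the deterioration by an exponent $m$, the *guessing order*. For $J\ge3$ and the parameter ranges in the abstract, Theorem 1 gives the largest number of attributes measurable at order $m$, up to an additive $O(\min\{J,m\})$, and exactly for $m\le1$. At any fixed order, only logarithmically many items can be saved. Theorem 2 shows that for $K\ge13J$ the optimal sample size is doubly exponential in $K/J$.

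Sample-size bounds in terms of a separation parameter are known for unrestricted mixtures of product distributions (Gordon et al., 2024). Here the difficulty is that a lower bound must cover every test design. Items may be arbitrarily long, so counting parameters gives no obstruction. We instead construct signed measures on the profiles that cancel on all responses involving few guesses.

Section 2 defines the model and the guessing order. Section 3 states the results, Section 4 illustrates them, and Section 5 discusses what remains. Proofs are in the Supplementary Material.

## 2 Model Setup

Write $[K]=\{1,\dots,K\}$ and identify binary vectors with subsets of $[K]$. For $U\subseteq[K]$, let $x^U(\alpha)=I(U\subseteq\alpha)$, and write $x^a=x^{\{a\}}$. The $2^K$ monomials $x^U$ form a basis of the functions on profiles. Logarithms are to base 2. Constants in $O(\cdot)$ are absolute, while those in $O_{\mathbf Q}(\cdot)$ may depend on $\mathbf Q$ and $m$.

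### 2.1 The Sequential DINA model

Item $j\in[J]$ has categories $l=1,\dots,H_j$, and category $l$ requires a nonempty set $q_{j,l}\subseteq[K]$. These sets form the known $\mathbf Q$-matrix. Put $H=\max_jH_j$. A subject has profile $\alpha$ with probability $p_\alpha$. Given $\alpha$, the responses $R_j\in\{0,\dots,H_j\}$ are independent, with
$$t_{j,l}(\alpha):=P(R_j\ge l\mid\alpha)=\prod_{i=1}^{l}\big(\beta^-_{j,i}+\Delta_{j,i}\,x^{q_{j,i}}(\alpha)\big),\qquad \Delta_{j,i}=\beta^+_{j,i}-\beta^-_{j,i}>0 .$$
Here $\beta^-_{j,l}$ is a guessing probability and $1-\beta^+_{j,l}$ is a slipping probability.

**Identifiability.** The model is identifiable on a parameter set if distinct points of the set give distinct response distributions. Let $\Omega$ be the set where all $p_\alpha>0$ and all $0<\beta^-_{j,l}<\beta^+_{j,l}\le1$.

The sufficient conditions of Lin and Xu (2024) concern the matrix $\mathbf Q^1$ of first categories:

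- **S1.** It contains an identity submatrix.
- **S2.** Every column has at least three ones.
- **S3.** Its columns remain distinct after the identity submatrix is removed.

Their Proposition 3 shows that S1 is necessary when zero guessing is allowed.

### 2.2 Guessing order

For $0<g\le1/4$, let $\Omega_g\subset\Omega$ be defined by
$$g\le\beta^-_{j,l}\le\tfrac14,\qquad \tfrac12\le\beta^+_{j,l}\le1,\qquad p_\alpha\ge2^{-K-1}.$$
Thus every category discriminates well and no class is rare. The minimax risk from $N$ independent subjects is
$$\mathcal R_N(\mathbf Q,g)=\inf_{\hat p}\ \sup_{\Omega_g}\ E\|\hat p-p\|_1 .$$

**Definition.** For an integer $m\ge0$, the matrix $\mathbf Q$ has *guessing order at most $m$* if there is a constant $c_{\mathbf Q}$ such that
$$\mathcal R_N(\mathbf Q,g)\le c_{\mathbf Q}\,g^{-m}N^{-1/2}\qquad\text{for all }N\ge1\text{ and }0<g\le\tfrac14 .$$
Let $K(J,m)$ be the largest $K$ for which such a matrix with $J$ items exists. The numbers of categories are unrestricted.

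Order 0 means that estimation stays uniformly accurate as guessing vanishes. Each further order allows a factor $g^{-2}$ in sample size.

## 3 Test Length and Sample Size

### 3.1 The $\mathbf T$-matrix

We use the $\mathbf T$-matrix of Liu et al. (2013), in the sequential form of Lin and Xu (2024). Its row indexed by a response vector $r$ is $t_r=\prod_jt_{j,r_j}$, so $(\mathbf Tp)_r=P(R\ge r)$. The next lemma reduces impossibility results to finding approximate null vectors.

**Lemma 1.** *Evaluate $\mathbf T$ at $\beta^+\equiv1/2$ and $\beta^-\equiv g$. Suppose that for every small $g$ there is $\delta\ne0$ with $\sum_\alpha\delta_\alpha=0$ and $\|\mathbf T\delta\|_\infty=O_{\mathbf Q}(g^{m+1})\|\delta\|_1$. Then $\mathbf Q$ does not have guessing order at most $m$, even if the item parameters are known.*

### 3.2 The number of attributes at a given guessing order

**Theorem 1.** *For all integers $J\ge3$ and $m\ge0$,*
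$$K(J,m)=J+\log\binom{J+m}{m}+O(\min\{J,m\}).$$
*Moreover,*
$$K(J,0)=J,\qquad K(J,1)=J+\lfloor\log(J+1)\rfloor .$$
*The upper bounds on $K(J,m)$ hold even when the item parameters are known. The lower bounds are attained by designs whose parameters are all identifiable on $\Omega$.*

**Remark 1.** For $m\ge1$, put $a=\min\{J,m\}$ and $b=\max\{J,m\}$. Then
$$a\log(b/a)\le\log\binom{J+m}{m}\le a\log(2eb/a).\tag{1}$$
Theorem 1 therefore gives $K(J,m)-J$ asymptotically when $m/J$ tends to $0$ or $\infty$. For fixed $m$, it gives $K(J,m)=J+m\log J$ up to an additive constant.

**Example 1.** Consider three items that begin with the following categories:
$$\text{item 1: }\{1\},\{4\},\{1\};\qquad\text{item 2: }\{2\},\{5\},\{2\};\qquad\text{item 3: }\{3\},\{4,5\},\{3\}.$$
Attributes 4 and 5 occur in no first category. Each item tests one nonempty subset of $\{4,5\}$, and its third category separates subjects who mastered the first from those who guessed it. After the padding of Section 3.4, this design has order at most 1. By Theorem 1, no three items achieve that order with six attributes.

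### 3.3 The sample size of short tests

The next results need no limit in $g$. Write $P_\mu$ for the response distribution under class proportions $\mu$, and TV for total variation distance.

**Proposition 1.** *Let $h\ge1$ be an integer with $2^{K/J}\ge2^{11}h$. For every $\mathbf Q$ with $J$ items and all item parameters satisfying $\beta^-_{j,l}\le\eta\beta^+_{j,l}$, there are probability vectors $\mu,\nu$ with disjoint supports such that*
$$\mathrm{TV}(P_\mu,P_\nu)\le\big(e(h+1)\eta^h\big)^J.$$

Let $N^*(J,K,g)$ be the least $N$ such that $\mathcal R_N(\mathbf Q,g)\le1/5$ for some $\mathbf Q$ with $J$ items and $K$ attributes.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that, for $J\ge3$, $K\ge13J$ and $0<g\le1/4$,*
$$(1/g)^{c_1J2^{K/J}}\le N^*(J,K,g)\le(1/g)^{c_2J2^{K/J}}.$$

### 3.4 Designs attaining the bounds

We first show that unknown item parameters need not increase the guessing order.

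**Condition A1.** At least three items have last category $[K]$.

**Condition A2.** For every attribute $k$, there are at least two items in which the earliest category requiring $k$ is $\{k\}$.

**Proposition 2.** *Under A1 and A2, the item parameters are identifiable on $\Omega$. Moreover, any two points $(\beta,p)$ and $(\bar\beta,\bar p)$ of $\Omega_g$ satisfy*
$$\max_{j,l,\alpha}|t_{j,l}(\alpha)-\bar t_{j,l}(\alpha)|\le2^{O(H+K)}\|\mathbf Tp-\bar{\mathbf T}\bar p\|_\infty,$$
*uniformly in $g$.*

We use two families of designs.

**Design I** ($0\le m\le J$). Take attributes $a_1,\dots,a_J$. If $m\ge1$, also take $m$ disjoint blocks of $b=\lfloor\log(\lfloor J/m\rfloor+1)\rfloor$ further attributes each. The blocks have $m(2^b-1)\le J$ nonempty subsets in total. Assign these subsets to distinct items. If item $j$ receives $C$, its categories are $\{a_j\},C,\{a_j\}$. Otherwise it has the single category $\{a_j\}$.

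**Design II.** Partition $[K]$ into $J$ blocks of sizes $b_1,\dots,b_J\ge1$. Item $j$ lists all nonempty subsets of block $j$, in any order. Put $M=\sum_j2^{b_j}$.

In both designs we then *pad* each item: append $\{k\}$ for every attribute $k$ not yet occurring in the item, and finally append $[K]$. The use of blocks in Design I is the standard way to generate all sets by unions of at most $m$ members of a small family (Frein et al., 2008; Ellis and Sudakov, 2011).

**Proposition 3.** *For $J\ge3$, both padded designs are identifiable on $\Omega$. Their risks $\mathcal R_N(\mathbf Q,g)$ are at most $2^{O(K)}g^{-m}N^{-1/2}$ for Design I and $2^{O(M)}g^{-M}N^{-1/2}$ for Design II.*

## 4 Design Examples

**Shortest tests.** The table gives the least number of items under three requirements. Conditions S1–S3 need $K+n$ items, where $n$ is least with $2^n-n-1\ge K$. This is because the columns outside the identity submatrix must be distinct and have at least two ones. The other rows follow from Theorem 1 and Design I.

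| Requirement | $K=8$ | $K=10$ | $K=15$ |
|---|---|---|---|
| Conditions S1–S3 | 12 | 14 | 20 |
| Guessing order 0 | 8 | 10 | 15 |
| Guessing order at most 1 | 6 | 7 | 12 |

**Three items and fifteen attributes.** The effect in Theorem 2 appears well before $K=13J$. Take any test with $J=3$, $K=15$ and guessing probabilities at most $0.1$. Let $G$ consist of the profiles that fail to master at least 8 of the first 15 categories in every item that has that many.

No category is mastered by both a profile and its complement, so each of these at most three requirements holds for at least half of the profiles. The Harris–Kleitman inequality, stated in the Supplementary Material, gives $|G|\ge2^{12}=4096$. At most $15^3=3375$ responses have all scores below 15. Hence some nonzero signed measure on $G$ has total mass zero and gives mass zero to each of these responses.

Its normalized positive and negative parts $\mu,\nu$ have disjoint supports. A profile in $G$ reaches score 15 on a given item with probability at most $10^{-8}$, so $\mathrm{TV}(P_\mu,P_\nu)\le3\cdot10^{-8}$. Even with ten million subjects, the two error probabilities of any test between these populations sum to at least $0.7$.

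## 5 Discussion

Positive guessing removes the necessity of completeness, but the savings in test length are small unless the sample size grows very quickly. At order 1 the saving is exactly $\lfloor\log(J+1)\rfloor$ items. Our designs are extremal constructions, and their items are longer than those in common use.

We have not determined $K(J,m)$ exactly for $m\ge2$. When $m$ is comparable to $J$, our bounds determine $K(J,m)-J$ only up to a constant factor. The $\mathbf Q$-matrix is assumed known throughout.

The results should not be transferred to the Sequential DINO model by the usual duality, because complementing a response does not preserve the rule of stopping at the first failure. In fact, even the necessity of $J\ge K$ under zero guessing fails for that model.

To see this, let each of three DINO items list all nonempty subsets $q_1,q_2,\dots$ of $[K]$ in order of nonincreasing size, and let $Z=[K]\setminus\alpha$. In each item, $(\beta_l^+t_{l-1}-t_l)/\Delta_l=I(q_l\subseteq Z)\,t_{l-1}$. Together with the constant function, these functions form a triangular system with positive diagonal, even under zero guessing. All three conditional probability matrices are thus invertible. For positive $p$, Kruskal's (1977) theorem determines them and $p$ up to a permutation of classes. The class $Z=\varnothing$ has the entrywise largest vector $(t_l)_l$, and the class $Z=q_l$ first falls below it at category $l$. This fixes the labels, and hence all parameters.

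## A Supplementary Material

Sections A.1–A.3 prove the impossibility results, Sections A.4 and A.5 analyze the designs, and Section A.6 assembles the theorems. We use two standard facts.

*Harris–Kleitman inequality* (Kleitman, 1966). Suppose several families of subsets of $[K]$ are each closed under taking subsets. Under the uniform measure, the probability of their intersection is at least the product of their probabilities.

*Le Cam's two-point bound* (see Tsybakov, 2009). For two parameter values with proportions $p^\pm$ and response distributions $P_\pm$, every estimator has maximum risk at least
$$\tfrac12\|p^+-p^-\|_1\big(1-\mathrm{TV}(P_+^{\otimes N},P_-^{\otimes N})\big).\tag{2}$$

### A.1 Proof of Lemma 1

Normalize $\|\delta\|_1=1$ and set $p^\pm_\alpha=2^{-K}(1\pm\delta_\alpha/2)$. Both parameter points lie in $\Omega_g$, and $\|p^+-p^-\|_1=2^{-K}$.

The profile $[K]$ alone gives every response probability at least $2^{-K-1-\sum_jH_j}$. Each response probability is a signed sum of at most $2^J$ entries of $\mathbf Tp$. Thus $\chi^2(P_+,P_-)=O_{\mathbf Q}(g^{2m+2})$.

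Take $N=\lfloor cg^{-2m-2}\rfloor$, with $c>0$ small enough and independent of $g$. The total variation in (2) is then at most $1/2$, so $\mathcal R_N\ge2^{-K-2}$. But $g^{-m}N^{-1/2}\to0$ as $g\to0$. ∎

### A.2 Proof of Proposition 1

**Removing slips.** Let $R^0$ follow the model with mastery probabilities $1$ and guessing probabilities $\beta^-_{j,l}/\beta^+_{j,l}$. Then $R$ has the law of $(\min\{R^0_j,Z_j\})_j$, where the $Z_j$ are independent of each other and of $(\alpha,R^0)$, with $P(Z_j\ge l)=\prod_{i\le l}\beta^+_{j,i}$. This randomization cannot increase total variation. So assume $\beta^+\equiv1$ and $\beta^-_{j,l}\le\eta$.

The *obstacles* of $\alpha$ in item $j$ are the positions $l$ with $q_{j,l}\not\subseteq\alpha$, together with a terminal position $H_j+1$. A subject stops at an obstacle, and passes each obstacle reached with probability at most $\eta$.

**Fresh positions.** Call a position *$s$-fresh* if it is terminal, or if one of its attributes occurs in fewer than $s$ earlier categories of the item. The first $s$ obstacles of any profile are $s$-fresh, since every earlier occurrence of a missing attribute is also an obstacle.

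Let $X_{j,s}(\alpha)$ count the $s$-fresh positions of item $j$ that are preceded by fewer than $s$ obstacles of $\alpha$. We claim that for uniform $\alpha$,
$$EX_{j,s}\le3s.\tag{3}$$
At most $s$ counted positions are obstacles. For each nonterminal $s$-fresh position $l$, fix an attribute $k$ that makes it fresh. If $l$ is counted for $\alpha$ and is not an obstacle, then $k\in\alpha$, and $l$ is among the first $2s$ obstacles of $\alpha\setminus\{k\}$. Deleting $k$ is injective on these profiles. So their probability is at most the probability that $l$ is among the first $2s$ obstacles of a uniform profile. Summing over $l$ gives at most $2s$, which proves (3).

By (3), the sum $\Phi=\sum_j\sum_{i\ge1}X_{j,ih}/(i^3h)$ has mean at most $\pi^2J/2<5J$. Hence $G=\{\alpha:\Phi(\alpha)\le10J\}$ has at least $2^{K-1}$ members.

**Counting responses.** Let $\mathcal S_0$ be the set of responses that some $\alpha\in G$ can produce by passing fewer than $hJ$ obstacles in total. If $s_j$ obstacles are passed in item $j$, put $i_j=\lfloor s_j/h\rfloor+1$, so that $i_jh\ge s_j+1$. The stopping position is then $i_jh$-fresh, and its rank $z_j$ among such positions is at most $X_{j,i_jh}(\alpha)$.

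The positive integers $(i_j,z_j)_j$ determine the response and satisfy
$$\sum_ji_j\le2J,\qquad\sum_j\frac{z_j}{i_j^3h}\le10J .$$
There are at most $4^J$ choices of $(i_j)$, and each has $\prod_ji_j\le2^J$. For each choice, the number of vectors $(z_j)$ is at most the volume of the corresponding simplex,
$$\frac{(10Jh)^J\prod_ji_j^3}{J!}\le(80eh)^J.$$
Therefore $|\mathcal S_0|\le(870h)^J$, whereas $|G|\ge(1024h)^J>|\mathcal S_0|+1$.

It follows that some $\delta\neq0$ supported on $G$ satisfies $\sum_\alpha\delta_\alpha=0$ and $\sum_\alpha\delta_\alpha P(r\mid\alpha)=0$ for all $r\in\mathcal S_0$. Let $\mu,\nu$ be its normalized positive and negative parts. Then $P_\mu$ and $P_\nu$ agree on $\mathcal S_0$. A response outside $\mathcal S_0$ requires passing at least $hJ$ obstacles. A union bound over their allocation to items gives
$$\mathrm{TV}(P_\mu,P_\nu)\le P_\mu(\mathcal S_0^c)\le\binom{hJ+J-1}{J-1}\eta^{hJ}\le\big(e(h+1)\eta^h\big)^J.\qquad∎$$

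### A.3 Upper bounds on $K(J,m)$ for $m\le J$

Throughout this section, $\mathbf Q$ has guessing order at most $m$, and $K\ge J\ge3$. We show that each profile mastering no first category has a short description, and then count the descriptions.

#### A.3.1 Profiles that master no first category

Let $\mathcal F$ be the family of sets containing no $q_{j,1}$, and put $L=\log|\mathcal F|$. Since $\mathcal F$ is closed under taking subsets, its members have size at most $L$.

For each inclusion-minimal set among the $q_{j,1}$, choose one item with that first category as its *representative*. Attach each of the remaining $n'$ items to a representative whose first category is contained in its own. Let $n''$ representatives have $|q_{j,1}|\ge2$.

Call an item *simple* if it is a representative, has no attached item, and has a singleton first category $\{a_j\}$. Call $a_j$ its *anchor*. The anchors are distinct, and their set $A$ is disjoint from every member of $\mathcal F$.

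The number $w$ of non-simple items is at most $2n'+n''$. Harris–Kleitman gives $|\mathcal F|\ge2^K\,2^{-(J-n'-n'')}(3/4)^{n''}$. Since $3/2\ge\sqrt2$,
$$L\ge K-J+w/2.\tag{4}$$
The first category of a non-simple item contains that of a non-simple representative, which is disjoint from $A$ by minimality. Hence
$$q_{j,1}\not\subseteq C\cup A\qquad\text{for non-simple }j\text{ and }C\in\mathcal F.\tag{5}$$

For a simple item $j$, let $l_j$ be the least $l\ge2$ with $q_{j,l}\cap A\ne\varnothing$, or $H_j+1$ if there is none. Put $C_j=\bigcup_{1<l<l_j}q_{j,l}$. If category $l_j$ exists and contains an anchor other than $a_j$, fix one such anchor $\pi(j)$ and say that $j$ *points* to it.

Fix a threshold $D\in[1,\infty]$. Given $C\in\mathcal F$, divide the items into three types.

- An item is *free* if it is non-simple, or if more than $D$ items point to its anchor. This type does not depend on $C$, and there are at most $w+J/D$ such items.
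- A non-free item is *closed* if it does not point and $C_j\subseteq C$.
- All other items are *tilted*. Let $A_C$ be the set of their anchors.

#### A.3.2 Witnesses

For a response vector $r$, call item $j$ *active* if $r_j\ge1$. Let $\mathcal E_r$ be the set of categories $(j,l)$ with $l\le r_j$, excluding the first categories of tilted items. For $E\subseteq\mathcal E_r$, put $U=\bigcup_{(j,l)\in E}q_{j,l}$, and let $s_j$ count the categories of item $j$ in $\mathcal E_r\setminus E$. Call $(r,E)$ a *witness* for $C$ if

- **(W1)** $U=C\cup B$ for some $B\subseteq A_C$;
- **(W2)** $a_j\in B$ for every active tilted item $j$;
- **(W3)** $|B|+\sum_js_j\le m$.

**Lemma 2.** *Every $C\in\mathcal F$ has a witness.*

*Proof.* For $C=\varnothing$, take $r=0$. Otherwise set $\beta^+\equiv1/2$, $\beta^-\equiv g$ and $\gamma=g/(1/2-g)$. Define a signed measure $\delta$ by its moments:
$$\langle\delta,x^U\rangle=\begin{cases}(-\gamma)^{|B|},&U=C\cup B\text{ with }B\subseteq A_C,\\0,&\text{otherwise.}\end{cases}$$
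Then $\sum_\alpha\delta_\alpha=0$ and $\|\delta\|_1\ge1$. Also,
$$\langle\delta,(\gamma+x^a)f\rangle=0\quad\text{if }a\in A_C\text{ and }f\text{ does not depend on attribute }a,\tag{6}$$
as one checks on monomials $f$. Up to the factor $(1/2-g)^{\sum_jr_j}$, the row $t_r$ equals
$$\sum_{E\subseteq\mathcal E_r}\gamma^{\sum_js_j}\,x^U\prod_{j\text{ active, tilted}}(\gamma+x^{a_j}).$$
By (6), a term pairs to zero with $\delta$ unless $U$ contains all the anchors in the product. When it does, each factor $\gamma+x^{a_j}$ may be replaced by $1+\gamma$. The pairing then vanishes unless (W1) holds, in which case (W2) holds too and the pairing is $O_{\mathbf Q}(g^{|B|+\sum_js_j})$.

If $C$ had no witness, we would therefore have $\|\mathbf T\delta\|_\infty=O_{\mathbf Q}(g^{m+1})$. This contradicts Lemma 1. ∎

Every witness has three further properties.

**(a)** An active item that is not tilted has its first category outside $E$, so $s_j\ge1$. For non-simple items this follows from (5). For simple items it holds because $a_j\notin U$.

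**(b)** A closed item with $s_j=1$ has $r_j<l_j$, because category $l_j$, if it exists, contains $a_j\notin U$. Its categories in $E$ therefore lie inside $C_j\subseteq C$.

**(c)** A tilted item with $s_j=0$ and $r_j\ge l_j$ has $C_j\subseteq U\setminus A=C$. Since it is not closed, it points, and both $a_j$ and $\pi(j)$ belong to $B$.

#### A.3.3 Orders 0 and 1

Take $D=\infty$. By (a), (W2) and (W3), a witness has at most $m$ active items. For $m=0$ this gives $\mathcal F=\{\varnothing\}$, so $K\le J$ by (4).

Let $m=1$ and $C\ne\varnothing$, so that exactly one item $j$ is active.

- If $j$ were tilted, then $B=\{a_j\}$ and $s_j=0$. Since $a_j\in U$, we would have $r_j\ge l_j$, contradicting (c).
- If $j$ is closed, then $C=C_j$ by (b).
- If $j$ is non-simple, then $B=\varnothing$ and $C=q_{j,2}\cup\dots\cup q_{j,r_j}$. These unions form a chain, so at most $L$ of them are nonempty members of $\mathcal F$.

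Consequently $2^L\le1+J+w(L-1)$.

Put $d=K-J$ and suppose that $2^d\ge J+2$, so $d\ge3$. By (4), $z=L-d\ge w/2$. The last inequality on $2^L$ then gives
$$2^d(2^z-1)<2(d-1)z+2z^2.$$
The first three nonconstant Taylor terms of $2^z$ show that $2^z-1\ge z/2+z^2/4$ for $z\ge0$. Also $2^{d-1}\ge2(d-1)$ and $2^{d-2}\ge2$. These facts contradict the display. Hence
$$K(J,1)\le J+\lfloor\log(J+1)\rfloor .$$

#### A.3.4 Orders $1\le m\le J$

Put $\ell=L/m$, $y=\max\{J/m,(\ell+3)^8\}$ and $D=y^{1/4}$. By (4), the number of free items is at most $2L+J/D\le3my^{3/4}$.

Fix a witness for each $C\in\mathcal F$, and define the following sets of its active items:

- $I_0$: closed items with $s_j=1$;
- $I_1$: free items;
- $I_2$: closed items with $s_j\ge2$;
- $I_3$: tilted items with $s_j\ge1$;
- $I_4$: tilted items with $s_j=0$ and $r_j\ge l_j$.

Every other active item is tilted, with $s_j=0$ and $r_j<l_j$. By (c), the pairs $\{a_j,\pi(j)\}$ for $j\in I_4$ are edges on $B$. Choose $I_5\subseteq I_4$ whose edges form a maximal matching.

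Write $n_i=|I_i|$, $s=\sum_{j\notin I_0}s_j$ and $\kappa=s+|B|$. Then
$$n_0+\kappa\le m,\qquad n_1+2n_2+n_3\le s,\qquad n_3+n_4\le|B|,\qquad n_5\le|B|/2.\tag{7}$$
There are $2^{O(m)}$ choices of $n_0,\dots,n_5,s,|B|$. Fix one.

**Counting the item sets.** By maximality, every item of $I_4$ either owns or points to one of the $2n_5$ matched anchors. These anchors lie in $A_C$, so at most $D$ items point to each. Thus $I_5$ determines a set of at most $m(D+1)\le2my^{1/4}$ items that contains $I_4$.

We choose $I_1$ among at most $3my^{3/4}$ items, and each of $I_0,I_2,I_3,I_5$ among $J\le my$ items. Use $\binom nk\le e^m(n/m)^k$. The number of choices of all six sets is then at most $2^{O(m)}y^\lambda$, where by (7)
$$\begin{aligned}\lambda&=n_0+\tfrac34n_1+n_2+n_3+\tfrac14n_4+n_5\\&\le n_0+\tfrac34(n_1+2n_2+n_3)+\tfrac14(n_3+n_4)+n_5\ \le\ n_0+\tfrac34\kappa .\end{aligned}$$
The positive integers $s_j$ for $j\in I_1\cup I_2\cup I_3$ have sum at most $m$, so they can be chosen in at most $2^m$ ways.

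**Recovering $C$.** Given these data, we determine $U$ by a deterministic sequence of questions of the form "is $k\in U$?". No question is repeated.

To *scan* item $j$, go through its categories $2,3,\dots$ in order. In each category, examine the attributes in increasing order until one is found outside $U$ or all are confirmed. Stop after $s_j+1$ categories have been found not to lie in $U$, or at the end of the item. At most $s_j$ of the categories $2,\dots,r_j$ fail to lie in $U$. So the scan confirms every attribute in that item's categories in $E$.

First scan the items of $I_1\cup\dots\cup I_4$, in increasing order. The categories in $E$ from all other items contain no anchors, so this reveals $B$. Next scan the remaining items whose anchors are in $B$, all of which have $s_j=0$. By (W2) and (b), $U$ is the union of the confirmed attributes and the sets $C_j$ for $j\in I_0$. Finally, $C=U\setminus A$.

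At most $n_1+n_2+|B|\le\kappa$ items are scanned, so at most $s+\kappa\le2\kappa$ answers are negative. At most $|U|\le L+m$ answers are positive. There are thus at most $m(\ell+3)$ questions, and the positions of the negative answers determine the whole sequence. The number of possible sequences is at most
$$\sum_{k\le2\kappa}\frac{(m(\ell+3))^k}{k!}\le e^m(\ell+3)^{2\kappa}\le e^my^{\kappa/4}.$$

Multiplying the counts and using $n_0+\kappa\le m$ gives $2^{m\ell}=|\mathcal F|\le2^{O(m)}y^m$. Hence $2^\ell=O(\max\{J/m,(\ell+3)^8\})$. So either $2^\ell=O(J/m)$ or $\ell=O(1)$. In both cases, (4) yields
$$K(J,m)\le J+m\log(J/m)+O(m).\tag{8}$$

### A.4 Proof of Proposition 2

Put $\varepsilon=\|\mathbf Tp-\bar{\mathbf T}\bar p\|_\infty$ and $Y_{j,l}=I(R_j\ge l)$. Let $E$ and $\bar E$ denote expectations at the two parameter points. They differ by at most $\varepsilon$ on any product of $Y$'s from distinct items.

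**Mastery probabilities.** Following a device of Xu and Zhang (2016), we subtract guessing probabilities taken from both parameter points. Given $j$, use A1 to choose two other items $i,i'$ that end in $[K]$. Set
$$W=(Y_{i,H_i}-\beta^-_{i,H_i}Y_{i,H_i-1})\,(Y_{i',H_{i'}}-\bar\beta^-_{i',H_{i'}}Y_{i',H_{i'}-1}).$$
At both points, the conditional mean of $W$ vanishes unless $\alpha=[K]$. Therefore
$$E[WY_{j,l}]=\beta^+_{j,l}E[WY_{j,l-1}],\qquad\bar E[WY_{j,l}]=\bar\beta^+_{j,l}\bar E[WY_{j,l-1}].$$
Corresponding expectations differ by at most $4\varepsilon$, so
$$|\beta^+_{j,l}-\bar\beta^+_{j,l}|\cdot|E[WY_{j,l-1}]|\le8\varepsilon,\tag{9}$$
where
$$E[WY_{j,l-1}]=p_{[K]}\,\Delta_{i,H_i}\,(\beta^+_{i',H_{i'}}-\bar\beta^-_{i',H_{i'}})\,\big(t_{i,H_i-1}\,t_{i',H_{i'}-1}\,t_{j,l-1}\big)([K]).$$

On $\Omega_g$, this expectation is at least $2^{-K-3H-5}$. Hence $\varepsilon':=\max_{j,l}|\beta^+_{j,l}-\bar\beta^+_{j,l}|\le2^{O(H+K)}\varepsilon$.

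On $\Omega$ with $\varepsilon=0$, the expectation is still positive. Indeed, the common value of $P(R_{i'}\ge H_{i'}\mid R_{i'}\ge H_{i'}-1)$ exceeds $\bar\beta^-_{i',H_{i'}}$ and is at most $\beta^+_{i',H_{i'}}$. So (9) gives $\beta^+=\bar\beta^+$.

**Guessing probabilities.** Fix $(j,l)$ and $k\in q_{j,l}$. By A2, some item $i\neq j$ first requires $k$ in a category $q_{i,l'}=\{k\}$. Put $V=\beta^+_{i,l'}Y_{i,l'-1}-Y_{i,l'}$, and define $\bar V$ in the same way with $\bar\beta^+_{i,l'}$. Since $E[V\mid\alpha]=\Delta_{i,l'}\,t_{i,l'-1}(\alpha)\,I(k\notin\alpha)$, and likewise at the other point,
$$E[VY_{j,l}]=\beta^-_{j,l}E[VY_{j,l-1}],\qquad\bar E[\bar VY_{j,l}]=\bar\beta^-_{j,l}\bar E[\bar VY_{j,l-1}].$$
Corresponding expectations differ by at most $2\varepsilon+\varepsilon'$. All profiles contribute nonnegatively to $E[VY_{j,l-1}]$. Keeping only $\alpha^*=[K]\setminus\{k\}$ gives
$$|\beta^-_{j,l}-\bar\beta^-_{j,l}|\;p_{\alpha^*}\Delta_{i,l'}\,t_{i,l'-1}(\alpha^*)\,t_{j,l-1}(\alpha^*)\le4\varepsilon+2\varepsilon'.\tag{10}$$
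On $\Omega$ with $\varepsilon=0$, this proves $\beta^-=\bar\beta^-$.

On $\Omega_g$ we have $t_{i,l'-1}(\alpha^*)\ge2^{-H}$, because $\alpha^*$ masters all earlier categories of item $i$. For any $\alpha\not\supseteq q_{j,l}$, choose $k\in q_{j,l}\setminus\alpha$. Then $t_{j,l-1}(\alpha)\le t_{j,l-1}(\alpha^*)$, and (10) gives
$$|\beta^-_{j,l}-\bar\beta^-_{j,l}|\,t_{j,l-1}(\alpha)\le2^{O(H+K)}\varepsilon .$$
Together with the bound on $\varepsilon'$, this shows that for every $\alpha$,
$$|t_{j,l}(\alpha)-\bar t_{j,l}(\alpha)|\le|t_{j,l-1}(\alpha)-\bar t_{j,l-1}(\alpha)|+2^{O(H+K)}\varepsilon .$$
Summing over $l$ completes the proof. ∎

### A.5 Proof of Proposition 3

Padding ensures A1. An attribute that occurs in only one item before padding satisfies A2 through the other $J-1\ge2$ items. The only remaining case is a block attribute $k$ in Design I with $b\ge2$. There we use the items assigned $\{k\}$ and $\{k'\}$, where $k'\ne k$ is in the same block. So Proposition 2 applies.

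Define the *cost* of a function on profiles as the least $\ell_1$ norm of coefficients expressing it in the rows of $\mathbf T$. When discussing a single item, we use only that item's rows and drop the index $j$. A product of functions from distinct items costs at most the product of their costs. The bounds below hold on $\Omega_g$, and the underlying identities hold throughout $\Omega$.

**Design I.** For an item beginning with $\{a\},C,\{a\}$,
$$x^a=\frac{t_1-\beta_1^-}{\Delta_1},\qquad t_1x^C=\frac{t_2-\beta^-_2t_1}{\Delta_2},\qquad\beta_1^+(\beta_2^-x^a+\Delta_2x^ax^C)=\frac{t_3-\beta_3^-t_2}{\Delta_3}.$$
Thus $1$, $x^a$, $t_1x^C$ and $x^ax^C$ have cost $O(1)$. It follows that
$$x^C=\frac{t_1x^C-\Delta_1x^ax^C}{\beta^-_1}$$
has cost $O(1/g)$. The first identity also covers items with no assigned set.

Any monomial $x^U$ is a product over items of factors $1$, $x^a$, $x^ax^C$ or $x^C$. For each block that meets $U$, we use the item assigned that intersection. At most $m$ factors are then of the last kind, so $x^U$ costs at most $2^{O(J)}g^{-m}$. The indicator of a profile is a signed sum of at most $2^K$ monomials. Hence
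$$\|\delta\|_1\le\Lambda\|\mathbf T\delta\|_\infty\qquad\text{for all }\delta,\tag{11}$$
with $\Lambda=2^{O(K)}g^{-m}$.

**Design II.** Fix an item whose block has $n=2^b$ subsets. For each subset $\alpha$ of the block, let $f_\alpha$ indicate that the profile meets the block in $\alpha$. For a category $q=q_l$ preceding the padding,
$$\frac{t_l-\beta_l^-t_{l-1}}{\Delta_l}=\sum_{\alpha\supseteq q}t_{l-1}(\alpha)f_\alpha .$$
The left side costs at most 8. This triangular system, together with $1=\sum_\alpha f_\alpha$, expresses every $f_\alpha$ in the item's rows.

Counting the categories not contained in $q$, and those contained in $\alpha$ but not in $q$, gives
$$t_{l-1}(q)\ge2^{-n}g^{\,n-2^{|q|}},\qquad\frac{t_{l-1}(\alpha)}{t_{l-1}(q)}\le g^{-(2^{|\alpha|}-2^{|q|})}\quad(\alpha\supseteq q).$$
So $\omega_\alpha=g^{\,n-2^{|\alpha|}}\operatorname{cost}(f_\alpha)$ satisfies
$$\omega_q\le8\cdot2^n+\sum_{\alpha\supsetneq q}\omega_\alpha .$$
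The same inequality holds for $q=\varnothing$, by $1=\sum_\alpha f_\alpha$. Processing the $n$ subsets in order of nonincreasing size gives $\omega_\alpha\le8\cdot4^n$. Thus $f_\alpha$ costs at most $8\cdot4^ng^{-n}$. Multiplying over items gives (11) with $\Lambda=2^{O(M)}g^{-M}$, since $J\le K\le M$.

**Identifiability and risk.** In both designs, these identities show that $\mathbf T$ has full column rank throughout $\Omega$. With Proposition 2, this proves identifiability.

Let $\hat\tau$ be the empirical version of $\mathbf Tp$. Choose $(\hat\beta,\hat p)$ in the compact set $\Omega_g$ to minimize $\|\hat{\mathbf T}\hat p-\hat\tau\|_\infty$. Then $\varepsilon=\|\hat{\mathbf T}\hat p-\mathbf Tp\|_\infty\le2\|\hat\tau-\mathbf Tp\|_\infty$. The maximal form of Hoeffding's inequality gives
$$E\varepsilon\le\sqrt{2\ln\big(2(H+1)^J\big)/N}.$$
By (11) and Proposition 2,
$$\|\hat p-p\|_1\le\Lambda\Big(\varepsilon+J\max_{j,l,\alpha}|t_{j,l}(\alpha)-\hat t_{j,l}(\alpha)|\Big)\le2^{O(H+K)}\Lambda\varepsilon .$$
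Finally, $H\le K+4$ in Design I, and $H+K=O(M)$ in Design II. ∎

### A.6 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** The exact values for $m=0,1$ follow from Section A.3.3 and Proposition 3 for Design I.

For $1\le m\le J$, Design I has $K=J+mb\ge J+m\log(J/m)-m$. Together with (8) and (1), this gives the formula.

Now let $m>J$, and put $h=\lceil(m+1)/J\rceil\le2m/J$. If $2^{K/J}\ge2^{11}h$, apply Proposition 1 with $\beta^+\equiv1/2$, $\beta^-\equiv g$ and $\eta=2g$. The vector $\delta=\mu-\nu$ then satisfies the hypothesis of Lemma 1, because $hJ\ge m+1$. Hence
$$K(J,m)\le J\log(m/J)+12J .$$
For $m\ge2J$, Design II with all $b_j=\lfloor\log(m/J)\rfloor$ has $M\le m$ and $K\ge J\log(m/J)-J$. For $J<m<2J$, the bound $K(J,m)\ge K(J,0)=J$ suffices. Formula (1) completes the proof. ∎

**Proof of Theorem 2.** For the upper bound, use Design II with blocks as equal as possible. Then $M\le2J2^{K/J}$. Since $g\le1/4$, Proposition 3 gives $\mathcal R_N\le g^{-O(M)}N^{-1/2}$, which yields the claim.

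For the lower bound, take any $\mathbf Q$, set $\beta^+\equiv1$ and $\beta^-\equiv g$, and put $h=\lfloor2^{K/J-11}\rfloor\ge4$. We have $e(h+1)\le2^h\le g^{-h/2}$. So Proposition 1 gives $\mu,\nu$ with disjoint supports and $\mathrm{TV}(P_\mu,P_\nu)\le g^{hJ/2}$.

Average each of $\mu,\nu$ with the uniform distribution. This gives two points of $\Omega_g$ whose proportions are at $\ell_1$ distance 1, and whose response distributions are within $g^{hJ/2}/2$ in total variation. By (2), $\mathcal R_N\ge1/4$ whenever $N\le g^{-hJ/2}$. Since $h\ge2^{K/J-12}$, the lower bound holds with $c_1=2^{-13}$. ∎
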